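# ON DIMENSIONAL CONDITIONS OF EXTREMALITY

Claude

*Autonomous unpublished manuscript*

**1. The generalized Euler equation and dimension.** Let $X$ be an Asplund space of dimension $d$, $1\le d\le\infty$, and let $x$ be a common boundary point of closed sets $\Omega_1,\dots,\Omega_n\subset X$, $n\ge2$. Closed balls are denoted by $B_\delta(x)$. The *Fréchet normal cone* and the *strict $\delta$-normal cone* to a closed set $\Omega$ are

$$N(u|\Omega)=\Big\{x^*\in X^*:\ \limsup_{v\to u,\ v\in\Omega}\frac{\langle x^*,v-u\rangle}{\|v-u\|}\le0\Big\},\qquad \hat N_\delta(x|\Omega)=\bigcup_{u\in\Omega\cap B_\delta(x)}N(u|\Omega).$$

The *generalized Euler equation* holds at $x$ if for all $\varepsilon,\delta>0$ one can find $x_i^*\in\hat N_\delta(x|\Omega_i)$ with

$$\|x_1^*+\dots+x_n^*\|<\varepsilon,\qquad \|x_1^*\|+\dots+\|x_n^*\|=1. \tag{1}$$

This relation first appeared as a necessary condition of extremality [12]. Kruger [10, 11] showed that it characterizes the systems that are *extremal in a neighborhood* of $x$, now also called approximately stationary. Only (1) is used below, and it may be taken as the definition of such systems. All other systems are called *transversal* at $x$.

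In $\mathbb R^d$ it is convenient to use the limiting cone $\bar N(x|\Omega)=\bigcap_{\delta>0}\operatorname{cl}\hat N_\delta(x|\Omega)$. Its graph is closed. The Euler equation then says that some vectors $\nu_i\in\bar N(x|\Omega_i)$, not all zero, add up to zero.

The note [10] asks how broad the class of systems satisfying (1) is, and answers in terms of the mutual position of the sets. We ask when the position is irrelevant: *for which topological dimensions of the sets does the Euler equation hold automatically?* Let $\dim$ be the covering dimension, and put

$$\dim_x\Omega=\min_{\delta>0}\dim(\Omega\cap B_\delta(x)).$$

For smooth manifolds in $\mathbb R^d$ the answer is that the codimensions must add up to more than $d$. The same count is an obstruction to intersections of two sets that persist under all small continuous perturbations [13]. Transversality in the present sense is known to impose little regularity on the individual sets [4]. For arbitrary closed sets the answer is as follows.

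**Theorem 1.** *Let $X$ be an Asplund space, $d=\dim X\le\infty$, $n\ge2$ and $k_1,\dots,k_n\in\{0,1,\dots,d\}$. All systems of closed sets with a common boundary point $x$ and with $\dim_x\Omega_i=k_i$ are extremal in a neighborhood of $x$ if and only if one of the following conditions holds:*

(i) *some $k_i$ is zero;*

(ii) *$n>d$, and at least $d$ of the numbers $k_i$ are less than $d$;*

(iii) *$n=d$, all $k_i$ are less than $d$, and some $k_i$ is less than $d-1$.*

**Corollary 1.1.** *The largest number of one-dimensional closed sets that can be transversal at a common point of $\mathbb R^d$, $d\ge3$, is $d-1$. In an infinite-dimensional Asplund space every finite number is possible.*

**Corollary 1.2.** *If $d$ nowhere dense closed sets in $\mathbb R^d$, $d\ge 2$, are transversal at $x$, then each of them has dimension exactly $d-1$ at $x$.*

Thus the classical count remains valid for $d$ nowhere dense sets, while for fewer than $d$ sets only (i) remains of it. Sufficiency is proved in sections 2 and 3, necessity in sections 4 and 5. Section 6 finds the least dimension of a set whose normals lie in a given convex cone.

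We use the following facts about metrizable spaces [5].

(D1) Dimension is monotone, and a countable union of closed sets of dimension $\le k$ has dimension $\le k$. One has $\dim(A\cup B)\le\dim A+\dim B+1$ and, for nonempty factors, $\dim(A\times B)\le\dim A+\dim B$. A space of dimension $\le1$ is a union of two sets of dimension $\le0$.

(D2) A space has dimension $\le0$ if and only if it has a $\sigma$-locally finite base of clopen sets. For a compact space this means that all its components are points.

(D3) If a continuous real function on a compact space has level sets of dimension $\le0$, then the space has dimension $\le1$.

(D4) A subset of $\mathbb R^d$ has dimension $d$ if and only if it has interior points. Removing a set of dimension $\le d-2$ leaves an open ball connected.

**2. Normals to sets of small dimension.** At a boundary point of a closed set in an Asplund space one has $\hat N_\delta(x|\Omega)\ne\{0\}$ [10, Corollary 1.1]. Small dimension gives more normals.

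**Theorem 2.** *Let $\Omega\subset X$ be closed and $x\in\Omega$.*

(a) *If $X$ is Asplund and $\dim_x\Omega=0$, then $\hat N_\delta(x|\Omega)$ is dense in $X^*$ for every $\delta>0$.*

(b) *If $X=\mathbb R^d$ and $\dim_x\Omega<d$, then $\bar N(x|\Omega)$ contains a nonempty finite family of nonzero vectors with zero sum.*

(c) *Let $X=\mathbb R^d$ and $\dim_x\Omega\le d-2$. If $\bar N(x|\Omega)$ meets the interior of a closed convex cone $K\ne\mathbb R^d$, then it contains a nonzero vector of the boundary of $K$.*

Part (a) is a standard application of variational principles, and (b) restates a theorem of Rockafellar [14]. Their proofs are included for completeness. The new assertion is (c).

*Proof.* (a) By (D2), $x$ lies in a closed set $A\subset\Omega\cap B_\delta(x)$ which is open in $\Omega$. Let $x^*\in X^*$ and $\varepsilon>0$. Ekeland's principle gives a point $u\in A$ that minimizes the convex Lipschitz function $\varphi=-x^*+\varepsilon\|\cdot-u\|$ on $A$. By the fuzzy sum rule [6], there are $u_1\in A$ and $u_2\in X$ such that $N(u_1|A)+\partial\varphi(u_2)$ has an element of norm less than $\varepsilon$. Hence $N(u_1|\Omega)=N(u_1|A)$ has an element within $2\varepsilon$ of $x^*$.

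(b) Suppose there is no such family. Then $0$ is not in the convex hull of the unit vectors of $\bar N(x|\Omega)$. Hence there are a unit vector $e$ and $c\in(0,1)$ such that $\langle\nu,e\rangle\le-c|\nu|$ on $\hat N_\delta(x|\Omega)$ for all small $\delta$.

If $z\in B_{\delta/2}(x)\setminus\Omega$ and $u$ is a nearest point of $\Omega$, then $z-u\in\hat N_\delta(x|\Omega)$. So the upper derivative of $\operatorname{dist}(\cdot,\Omega)$ at $z$ in the direction $e$ is at most $-c$. It follows that

$$\operatorname{dist}(z+se,\Omega)\le\max\{0,\operatorname{dist}(z,\Omega)-cs\}$$

whenever $s>0$ and $[z,z+se]\subset B_{\delta/2}(x)$. Taking $s=\delta/4$ gives $B_{cs}(x+se)\subset\Omega$. As $\delta$ is arbitrarily small, $\dim_x\Omega=d$.

(c) Let $\delta$ be so small that $\dim(\Omega\cap B_{2\delta}(x))\le d-2$. There are $u_0\in\Omega\cap B_\delta(x)$ and $\nu_0\in N(u_0|\Omega)\cap\operatorname{int}K$. The dual cone

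$$C=\{v:\ \langle\nu,v\rangle\ge0\ \text{ for all }\nu\in K\}$$

contains a unit vector $e$, and $\langle\nu_0,v\rangle\ge c|v|$ on $C$ for some $c>0$. By the definition of a Fréchet normal there is $r\in(0,\delta)$ with

$$\Omega\cap\big(u_0+C\cap B_{2r}(0)\big)=\{u_0\}. \tag{2}$$

Put $P=C\cap B_r(0)$. By (2) and compactness, there is an open ball $V$ about $u_0$, of radius less than $r$, such that $z+v\notin\Omega$ whenever $z\in V$, $v\in C$, $|v|=r$. The set

$$E=\{z\in V:\ (z+P)\cap\Omega\ne\emptyset\}$$

is closed in $V$. For small $s>0$ we have $u_0+se\in V\setminus E$ by (2), and $u_0-se\in E$.

We claim that there are $z\in E\setminus\operatorname{int}E$ and $u\in(z+P)\cap\Omega$ with $u\ne z$. If $u_0-se\notin\operatorname{int}E$, take $z=u_0-se$ and $u=u_0$. Otherwise the open sets $\operatorname{int}E$ and $V\setminus E$ are both nonempty. By (D4), the set $V\setminus\Omega$ is connected and meets both of them. It therefore contains a point $z\in E\setminus\operatorname{int}E$, and any $u\in(z+P)\cap\Omega$ will do.

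Arbitrarily small translations make $z+P$ disjoint from $\Omega$. By the extremal principle [12], [10, Theorem 1], two closed sets with this property satisfy the Euler equation at each common point. So there is a unit vector $\nu\in\bar N(u|\Omega)$ such that $-\nu$ is normal to the convex set $P$ at $u-z$.

Since $|u-z|<r$, the vector $-\nu$ is also normal to $C$ there. This means that $\nu\in K$ and $\langle\nu,u-z\rangle=0$. As $u-z$ is a nonzero element of $C$, the vector $\nu$ lies on the boundary of $K$. Finally $|u-x|\le3\delta$, and we let $\delta\to0$. ∎

**3. Extremal systems (sufficiency).** The cones $K$ to which theorem 2 will be applied come from the next lemma. Its proof begins with Bárány's nearest simplex argument [1] and continues with a real version of the ray-shooting formula of tropical geometry [3, Theorem 2.2].

**Lemma 1.** *Let $d\ge2$, and let $A_1,\dots,A_{d-1}$ be nonempty finite families in $\mathbb R^d$, each with zero sum. Suppose that $0\notin\operatorname{conv}\{a_1,\dots,a_{d-1}\}$ for every $a\in A_1\times\dots\times A_{d-1}$, and let $W$ be the union of the convex cones $\operatorname{cone}\{a_1,\dots,a_{d-1}\}$. Then every point outside $W$ is interior to a closed convex cone $K\ne\mathbb R^d$ whose boundary lies in $W$.*

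*Proof.* First we find a linearly independent tuple $a$. Choose $a$ whose convex hull is nearest to $0$, and let $z\neq0$ be the nearest point. Suppose $z$ is a convex combination omitting some $a_i$. Replacing $a_i$ by an element $a_i'\in A_i$ with $\langle a_i',z\rangle\le0$ would then decrease the distance. Hence the $a_i$ are affinely independent and $z$ is in the relative interior of their hull. They lie in the hyperplane $\langle\cdot,z\rangle=|z|^2$, so they are linearly independent.

For every tuple $a$ define $c_a\in\mathbb R^d$ by

$$\langle c_a,v\rangle=\det(a_1,\dots,a_{d-1},v),$$

and let $\mathcal A$ be the nonempty set of tuples with $c_a\ne0$. Fix $b$ with $\langle c_a,b\rangle\ne0$ for all $a\in\mathcal A$. For $a\in\mathcal A$ the simplicial cone $K_a=\operatorname{cone}\{a_1,\dots,a_{d-1},b\}$ has the *base* $\operatorname{cone}\{a_1,\dots,a_{d-1}\}$ and $d-1$ *side facets*. The hyperplanes spanned by all facets of all these cones divide $\mathbb R^d$ into finitely many open chambers. The vector

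$$q(v)=\sum_{a\in\mathcal A:\ v\in K_a}\operatorname{sgn}\langle c_a,b\rangle\,c_a$$

is constant on each chamber.

Let us compute the jump of $q$ when $v$ crosses one of these hyperplanes $H$, in a direction $e\notin H$, at a point $v_0$ lying on no other. The cones entered or left are those with a facet containing $v_0$. Each of them has just one such facet, and it spans $H$.

The side facets contribute nothing. Indeed, fix $i$ and vectors $a_j$, $j\ne i$, which together with $b$ span $H$ and generate a cone containing $v_0$. The functional

$$L(v)=\det(a_1,\dots,a_{i-1},v,a_{i+1},\dots,a_{d-1},b)$$

has kernel $H$, and $L(a_i)=\langle c_a,b\rangle$ for $a_i\in A_i$. If $L(a_i)\ne0$, the cone $K_a$ is entered when $L(a_i)L(e)>0$ and left otherwise. In both cases it changes $q$ by $\operatorname{sgn}L(e)\,c_a$. If $L(a_i)=0$, then $c_a=0$. The total change is $\operatorname{sgn}L(e)\sum_{a_i\in A_i}c_a$, which vanishes because $c_a$ is linear in $a_i$.

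A base containing $v_0$ changes $q$ by $\operatorname{sgn}\langle c_a,e\rangle\,c_a$, and $c_a\perp H$. Thus the jump is a nonnegative multiple of the normal to $H$ pointing to the side being entered. It is nonzero exactly when $v_0$ lies in a base.

Let $v,v'$ be points of chambers. After a small shift of $v$, the segment $[v,v']$ crosses the hyperplanes one at a time. Every jump along it has nonnegative scalar product with $v'$, so $\langle q(v),v'\rangle\le\langle q(v'),v'\rangle$. Hence the sublinear function $g=\max_v\langle q(v),\cdot\rangle$ has gradient $q$ on the chambers. It is not linear, since $q$ jumps across the bases. It is linear on every open ball missing $W$, since $q$ has no jumps there.

Given a point outside $W$, let $q_0$ be the gradient of $g$ near it, and put $K=\{v:\ g(v)=\langle q_0,v\rangle\}$. This is a closed convex cone, different from $\mathbb R^d$, with the given point in its interior. Suppose a boundary point of $K$ lay outside $W$. Then $g$ would be linear on a ball about it. That ball meets $\operatorname{int}K$, so it would lie in $K$, which is impossible. ∎

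*Proof of sufficiency in theorem 1.* Let $k_1=0$. Take a unit element $x_2^*\in\hat N_\delta(x|\Omega_2)$, and approximate $-x_2^*$ by an element $x_1^*\in\hat N_\delta(x|\Omega_1)$ using theorem 2(a). Setting the other elements equal to zero and normalizing gives (1). This settles (i), and with it the case $d=1$.

Now let $2\le d<\infty$, let (ii) or (iii) hold, and suppose the system is transversal. Number the sets so that $k_1,\dots,k_d<d$ and, in case (iii), $k_d\le d-2$. Theorem 2(b) gives families $A_i\subset\bar N(x|\Omega_i)\setminus\{0\}$, $i\le d$, with zero sums. Take also a nonzero $\nu\in\bar N(x|\Omega_n)$.

By transversality, $A_1,\dots,A_{d-1}$ satisfy the assumption of lemma 1, and $-\nu\notin W$. Let $K$ be the cone given by the lemma for the point $-\nu$.

In case (iii), apply theorem 2(c) to $\Omega_d$ and $-K$. We get a nonzero $\nu'\in\bar N(x|\Omega_d)$ with $-\nu'\in W$. This contradicts transversality.

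In case (ii), transversality shows that for every $a\in A_d$ the segment $[-\nu,-a]$ misses $W$. Hence $-a\in\operatorname{int}K$. Summing over $A_d$ gives $0\in\operatorname{int}K$, so $K=\mathbb R^d$, a contradiction. ∎

Case (ii) can also be deduced from theorem 2(b) and Bárány's colorful Carathéodory theorem with one prescribed vertex [1]. Case (iii) is related to the colorful theorem for $d$ connected sets [2]. Here theorem 2(c) takes the place of connectedness, and it is needed for one of the sets only.

**4. One-dimensional stable sets.** Let $Y$ be a normed space and $\lambda\ge0$. Call a closed set $M\subset[0,\infty)\times Y\times\mathbb R$ *$\lambda$-stable* if $0\in M$ and, for all $(t,y,w)\in M$, $s>0$ and $\|v\|\le1$, there is $w'$ with

$$(t+s,\ y+sv,\ w')\in M,\qquad |w'-w|\le\lambda s. \tag{3}$$

This is a special case of the stable bridges of differential games [9]. We also use the definition for $Y=\mathbb R^{\mathbb N}$ with the product topology, reading $\|v\|$ as $\sup_l|v_l|$. A *slice* of a set is its part with a fixed value of $t$.

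The projection of a stable set onto $Y$ is open. The sets built below are therefore relatives of the classical open mappings that raise dimension [8]. The idea is to let the single slow variable $w$ record the history of $y$.

In the next two lemmas finite-dimensional spaces carry the maximum norm, and $B$ is the closed unit ball.

**Lemma 2.** *Let $M\subset\mathbb R\times\mathbb R^m\times\mathbb R$ be $\lambda$-stable, $\lambda\le1$ and $0<h\le1$. There is a $(\lambda+2h)$-stable set $M'\subset M+2hB$ such that all sets $M'\cap\{t\le T\}$ are compact and every connected subset of a slice of $M'$ has diameter at most $8h$.*

*Proof.* Consider finite words $\sigma$ whose letters are the vectors of $\{-1,1\}^m$. Let $|\sigma|$ be the length of $\sigma$, let $\sigma^-$ be $\sigma$ without its last letter, and let $y_\sigma$ be $h$ times the sum of the letters. Starting with $w_\emptyset=0$, use (3) to choose numbers $w_\sigma$ with

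$$(|\sigma|h,\,y_\sigma,\,w_\sigma)\in M,\qquad |w_\sigma-w_{\sigma^-}|\le\lambda h.$$

Put $z_\emptyset=0$. For the countably many nonempty words choose numbers $z_\sigma$, algebraically independent over $\mathbb Q$, with $|z_\sigma-w_\sigma|\le h^2$. Let $M'$ be the union over $\sigma\ne\emptyset$ of the sets

$$P_\sigma=\Big\{\big((|\sigma|-1+\theta)h,\ y,\ (1-\theta)z_{\sigma^-}+\theta z_\sigma\big):\ 0\le\theta\le1,\ \|y-y_\sigma\|\le(1+\theta)h\Big\}.$$

Only finitely many of them meet $\{t\le T\}$. Also $0\in M'$, and $P_\sigma$ lies within $2h$ of $(|\sigma|h,y_\sigma,w_\sigma)$.

If $y$ moves with speed at most $1$, a point of $P_\sigma$ can stay in $P_\sigma$ until $\theta=1$. Meanwhile $w$ moves with speed $|z_\sigma-z_{\sigma^-}|/h\le\lambda+2h$. The cube of radius $2h$ about $y_\sigma$ is the union of the cubes of radius $h$ about the points $y_\rho$ with $\rho^-=\sigma$. So at $\theta=1$ the point belongs to the initial face of one of these $P_\rho$, and the motion continues. This proves stability.

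On a slice the coordinate $w$ takes finitely many values, so it is constant on connected subsets. It remains to show that for fixed $t$ and $w$ the admissible $y$ lie in at most two cubes of radius $2h$.

If $t=kh$ with $k$ an integer, then $w=z_\sigma$ for a unique word of length $k$, and one cube suffices. Let $t=(k-1+\theta)h$ with $0<\theta<1$, and suppose that three words of length $k$ give the same $w$. The three words $\sigma^-$ are then distinct, for otherwise two of the numbers $z_\sigma$ would coincide. In particular $k\ge2$. The three points $(z_{\sigma^-},z_\sigma)$ are collinear, which contradicts the algebraic independence of their six coordinates. ∎

**Lemma 3.** *There is a $\frac12$-stable set $\Gamma\subset\mathbb R\times\mathbb R^{\mathbb N}\times\mathbb R$ with $\dim\Gamma\le1$.*

*Proof.* Start with the $0$-stable set $M_0=[0,\infty)\times\{0\}$, for which $m=0$, and with $h_1=1/8$. Given $M_{j-1}$ and $h_j$, add an unrestricted coordinate $y_j$ to $M_{j-1}$ and apply lemma 2 with $h=h_j$. This gives $M_j\subset\mathbb R\times\mathbb R^j\times\mathbb R$.

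There is $\eta_j>0$ such that connected subsets of the slices of $M_j+\eta_jB$ with $t\le j$ have diameter less than $9h_j$. Otherwise a Hausdorff limit of continua would be a continuum of diameter at least $9h_j$ in a slice of $M_j$. Put $h_{j+1}=\min\{h_j/2,\eta_j/4\}$.

Since $2\sum_jh_j\le\frac12$, all $M_j$ are $\frac12$-stable. Let $\pi_j$ delete the coordinates $y_l$ with $l>j$. Since $2\sum_{i>j}h_i\le\eta_j$, we have

$$\pi_j(M_i)\subset M_j+\eta_jB,\qquad i\ge j. \tag{4}$$

In $\mathbb R\times\mathbb R^{\mathbb N}\times\mathbb R$ put

$$\Gamma_j=\pi_j^{-1}(M_j)\cap\{\|y\|\le t,\ |w|\le t/2\},\qquad \Gamma=\bigcap_j\operatorname{cl}\bigcup_{i\ge j}\Gamma_i .$$

Each $\Gamma_j$ is $\frac12$-stable. So is $\Gamma$: for fixed $s$ and $v$ one passes to the limit in (3) along a subsequence on which $w'$ converges.

By (4), $\pi_j(\Gamma)\subset M_j+\eta_jB$. Hence the image under $\pi_j$ of a connected subset of a slice of $\Gamma$ has diameter less than $9h_j$ for all large $j$. Such a subset is therefore a point. The sets $\Gamma\cap\{t\le T\}$ are compact, and (D2), (D3), (D1) give $\dim\Gamma\le1$. ∎

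The set $\Gamma$ can be transferred to any normed space, separable or not. The method is that of Katětov's uniformly zero-dimensional mappings [7].

**Lemma 4.** *For every normed space $Y$ there is a connected $\frac12$-stable set $M\subset\mathbb R\times Y\times\mathbb R$ with $\dim M=1$, each point of which is an endpoint of an arc in $M$.*

*Proof.* Like every metric space, $Y$ has a $\sigma$-discrete base. In particular it has a base $\bigcup_{l\in\mathbb N}\mathcal U_l$ in which each $\mathcal U_l$ consists of disjoint open sets. Let $U_l$ be the union of $\mathcal U_l$, and put

$$\psi_l(y)=\min\{1,\operatorname{dist}(y,Y\setminus U_l)\},\qquad F(t,y,w)=\big(t,\ (\psi_l(y)-\psi_l(0))_{l\in\mathbb N},\ w\big).$$

The mapping $F$ is continuous and all $\psi_l$ are $1$-Lipschitz. So $F^{-1}(\Gamma)$ is $\frac12$-stable.

By (D1), $\Gamma$ is a union of two sets of dimension $\le0$. Let $G$ be one of them. Being separable, $G$ has a countable base of clopen sets $V$. Consider the pairs $(V,l)$ with $F^{-1}(V)\subset\{y\in U_l\}$. For such a pair the sets

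$$F^{-1}(V)\cap\{y\in U\},\qquad U\in\mathcal U_l, \tag{5}$$

partition a clopen subset of $F^{-1}(G)$ into open parts. So they form a discrete family of clopen sets in $F^{-1}(G)$.

These countably many families make up a base. Indeed, given $(t,y,w)\in F^{-1}(G)$, take $l$ and a small $U\in\mathcal U_l$ containing $y$. Then take $V\ni F(t,y,w)$ so small that on $F^{-1}(V)$ the coordinates $t,w$ vary little and $\psi_l>0$. The corresponding set (5) is a small neighborhood of the point. By (D2) and (D1), $\dim F^{-1}(\Gamma)\le1$.

Fix $(t,y,w)\in F^{-1}(\Gamma)$ and $\|v\|\le1$. Iterate (3) with steps tending to zero and apply the Arzelà–Ascoli theorem. This gives a $\frac12$-Lipschitz function $w(s)$, $s\ge0$, with $w(0)=w$ and $(t+s,y+sv,w(s))\in F^{-1}(\Gamma)$. Hence the component $M$ of the origin in $F^{-1}(\Gamma)$ has all the required properties. ∎

**5. Transversal systems (necessity).** Give $\mathbb R\times Y\times\mathbb R$ the maximum norm. Every Fréchet normal $(\tau,\eta,\alpha)\in\mathbb R\times Y^*\times\mathbb R$ to a $\frac12$-stable set satisfies

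$$\tau+\|\eta\|\le|\alpha|/2. \tag{6}$$

Indeed, the increment in (3) has norm $s$. Letting $s\to0$ gives $\tau+\langle\eta,v\rangle-|\alpha|/2\le0$ whenever $\|v\|\le1$.

**Theorem 3.** *Let $X$ be a Banach space, $d=\dim X\le\infty$, and let $p,k_1,\dots,k_p$ be positive integers less than $d$. There exist a closed half-space $\Omega_0$ with $0$ on its boundary, closed connected sets $\Omega_1,\dots,\Omega_p\subset\Omega_0$ containing $0$, and $c>0$, with the following properties. For $i\ge1$ the set $\Omega_i$ has dimension $k_i$ at each of its points, and*

$$\|x_0^*+\dots+x_p^*\|\ge c\,(\|x_0^*\|+\dots+\|x_p^*\|) \tag{7}$$

*for all $u_i\in\Omega_i$ and $x_i^*\in N(u_i|\Omega_i)$, $i=0,\dots,p$.*

*Proof.* After an equivalent renorming, $X=\mathbb R\times\mathbb R^p\times Z$ with the maximum norm, where $Z$ is a Banach space, possibly zero. Write its points as $(t,w_1,\dots,w_p,z)$, and put $\Omega_0=\{t\ge0\}$.

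For $i\ge1$ collect all coordinates except $t$ and $w_i$ into $y\in Y_i=\mathbb R^{p-1}\times Z$. Since $\dim Y_i=d-2$, there is a subspace $E_i\subset Y_i$ of dimension $k_i-1$. Let $M_i$ be the set given by lemma 4 for $Y_i/E_i$, and put

$$\Omega_i=\{(t,y,w_i):\ (t,\,y+E_i,\,w_i)\in M_i\}.$$

This set is $\frac12$-stable and homeomorphic to $M_i\times E_i$. Its dimension is at most $k_i$ by (D1). Each of its nonempty open subsets contains a copy of the product of an arc and a ball of $E_i$. So its dimension is $k_i$ at every point.

Write $x_i^*=(\tau_i,\eta_i,\alpha_i)$ in the coordinates $(t,y,w_i)$. The normal $x_0^*$ has only a $t$-component $\tau_0\le0$. Put

$$P=\sum_{i=1}^p|\alpha_i|,\qquad Q=\sum_{i=1}^p\|\eta_i\|,\qquad S=\Big\|\sum_{i=0}^px_i^*\Big\|.$$

The dual norm is the sum of the norms of the components. So $S=S_0+S_1$, where $S_0=|\sum_i\tau_i|$ and $S_1$ accounts for the remaining components.

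The $w_i$-component of $\sum_j x_j^*$ is $\alpha_i$ plus the $w_i$-components of the $\eta_j$, $j\ne i$. Hence $P\le Q+S_1$. Adding the inequalities (6) and $\tau_0\le0$ gives $Q\le P/2+S_0$. Therefore $P\le2S$ and $Q\le2S$. By (6) again,

$$\sum_{i=0}^p|\tau_i|=2\sum_{i=0}^p\max\{\tau_i,0\}-\sum_{i=0}^p\tau_i\le P+S_0\le3S.$$

Thus (7) holds with $c=1/7$ in the new norm. ∎

*Proof of necessity in theorem 1.* Suppose (i), (ii) and (iii) all fail. Then all $k_i\ge1$. Let $p$ be the number of indices with $k_i<d$.

If $p\ge d$, then $n=d$ and all $k_i=d-1$. The coordinate hyperplanes form a transversal system with these dimensions.

If $p=0$, take $n$ copies of one half-space.

If $0<p<d$, take the sets of theorem 3 for the indices with $k_i<d$, and copies of $\Omega_0$ for the others. The normals to these copies lie on one ray, so their norms add. By (7) the system is transversal at the common boundary point $0$. ∎

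**6. Sets with normals in a convex cone.** By Rockafellar's theorem [14], a closed set whose limiting normals at a point lie in a pointed closed convex cone has full dimension there. Theorem 2 and lemma 4 give the exact bound for every closed convex cone.

**Theorem 4.** *Let $C$ be a closed convex cone in $\mathbb R^d$, $d\ge2$. The least value of $\dim_x\Omega$ over closed sets $\Omega\ni x$ with $\bar N(x|\Omega)\subset C$ equals $d$ if $C$ contains no line, $d-1$ if $C$ is a line, $0$ if $C=\mathbb R^d$, and $1$ in all other cases.*

*Proof.* The lower bounds follow from theorem 2. When $C$ is a line, apply (c) to a half-space bounded by $C^\perp$ that contains a nonzero normal. In the first three cases the bounds are attained by the whole space, a hyperplane and a point.

In the remaining case $C$ contains a half-plane. In suitable linear coordinates $(t,y,w)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$ this half-plane is

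$$\Pi=\{(\tau,\eta,\alpha):\ \tau\le0,\ \eta=0\}.$$

Take the set of lemma 4 for $Y=\mathbb R^{d-2}$ and intersect it with $\{\|y\|\le t,\ |w|\le t/2\}$. The resulting set $M$ is still $\frac12$-stable. Let $\Omega$ be its image under the mapping

$$(t,y,w)\mapsto(t,\ y/\sqrt t,\ tw),\qquad 0\mapsto0.$$

On $M$ this mapping is continuous, injective and proper. So $\Omega$ is closed and $\dim\Omega\le1$.

For $t>0$ the mapping is a diffeomorphism. A normal $(\tau,\eta,\alpha)$ to $\Omega$ at the image of $(t,y,w)$ corresponds to the normal

$$\Big(\tau-\frac{\langle\eta,y\rangle}{2t^{3/2}}+\alpha w,\ \ \frac{\eta}{\sqrt t},\ \ t\alpha\Big)$$

to $M$. Then (6) gives

$$\tau+\frac{\|\eta\|}{2\sqrt t}\le t|\alpha|.$$

All limits of such normals as $t\to0$ lie in $\Pi$.

It remains to consider the Fréchet normals at the origin. For every $v\in\mathbb R^{d-2}$ and all small $t>0$, stability gives a point $(t,t^{3/2}v,w)\in M$. Its image has the form $(t,tv,O(t^2))$. Hence a normal at the origin satisfies $\tau+\langle\eta,v\rangle\le0$ for all $v$, and so belongs to $\Pi$. Thus $\bar N(0|\Omega)\subset\Pi\subset C$. ∎
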